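\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fb}{\overline{f}}
\newcommand{\gb}{\overline{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumptions}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Subgradient method for constrained convex optimization\\
without Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-smooth, non-Lipschitz convex programs on an unbounded domain, and drop the
requirements of Slater's condition, strong duality and a dual solution. We give a first-order
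method which needs no problem constants and no target accuracy. After $K$ iterations its excess
objective value is $o(1/\sqrt K)$, and its constraint violation is $O(1/\sqrt K)$ with an
asymptotic constant chosen freely by the user. The underlying guarantee is non-asymptotic and
dimension-free, and holds outside an explicitly bounded number of stages. Lower bounds show that
such stages cannot be avoided, that their number has the right order, and that the rate for the
violation cannot be improved.
\end{abstract}

\section{Introduction}

The subject of this paper is the convex program
\begin{equation}\label{prob}
\begin{aligned}
\min_{x\in\HH}\ &f(x)\\
\text{s.t. }&f_i(x)\le0,\quad i=1,\dots,n,\\
&h_i(x)=0,\quad i=1,\dots,p,
\end{aligned}
\end{equation}
where $\HH$ is $\RR^d$ or any real Hilbert space, $f$ and the $f_i$ are convex, and the $h_i$ are
affine. We want a first-order method which is told nothing about the problem, can be stopped at any
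time, and converges at a rate independent of the dimension.

Metel and Takeda \cite{metel} showed that weighted dual averaging \cite{nesterov2009} is such a
method when \eqref{prob} has a primal solution $x^*$, a dual solution, and no duality gap. Let $R$
be the distance from the starting point to $x^*$ and let $\lambda^*$ be the $\ell_1$ norm of the
dual solution. With the dual variable started at zero, their theorem bounds the excess objective
value and the constraint violation after $K$ iterations by
\begin{equation}\label{old}
O\big(L'(R+\lambda^*+1)^3/\sqrt K\big),
\end{equation}
where $L'$ is a Lipschitz constant on a ball of radius at least $R+1$ about $x^*$. The duality
requirement excludes simple problems. Minimizing $x$ subject to $x^2\le0$ has no multiplier, and
minimizing $e^{-x_1}$ subject to $\sqrt{x_1^2+x_2^2}\le x_2$ has a duality gap. Slater's condition
also fails whenever a constraint describes the set of minimizers of another convex function.

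Among methods for functional constraints, the switching subgradient method \cite{polyak1967} and
its version for unbounded sets \cite{nesterov2023} need no multiplier, but they take a target
accuracy or a bound on $R$ as input. Restarting with a growing guess of $R$ multiplies the rate
$1/\sqrt K$ by a factor tending to infinity. The parameter-free level methods of \cite{deng} assume
a bounded domain unless the optimal value is known, and the anytime method of \cite{lin} assumes a
multiplier and quadratic growth. Saddle point methods for unbounded domains \cite{jacobsen} can be
run on the Lagrangian, but a multiplier is then used to pass from the gap to the violation. Cutting
plane methods converge linearly, at a speed which depends on $d$.

More is known without functional constraints. There one can adapt to an unknown $R$
\cite{carmon,dada,jiang}, and Polyak's step size has square-summable errors if the optimal value is
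given \cite{polyak1969}. Hinder and Jiang \cite{hinder} study asymptotic lower bounds and give a
parameter-free method with rate $o(1/\sqrt K)$ for stochastic Lipschitz problems. Like them, we
gain from getting ever closer to a solution. We know of no earlier dimension-free method which
attains even $O(1/\sqrt K)$ on every solvable instance of \eqref{prob} without being given problem
data.

Theorem \ref{main} provides one. The method runs in stages, and stage $j$ has about $2^j$
iterations. The user picks any $\gamma>0$. After $O(\log(R+2))$ initial stages, both errors are at
most $\gamma2^{-j/2}$ in all but $16L^2(R+1)^2/\gamma^2$ stages, where $L\le L'$ measures growth
near $x^*$. Hence the violation is at most $(2\gamma+o(1))/\sqrt K$ on every problem, and we show
that the excess objective value is $o(1/\sqrt K)$. If a multiplier does exist, a variant has no
exceptional stages and both of its errors are $o(1/\sqrt K)$ (Theorem \ref{mult}). Theorem
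\ref{lower} gives the corresponding lower bounds for deterministic methods.

\section{Preliminaries}

Let $f^*$ be the optimal value of \eqref{prob}. The violation and the error of a point are
\[
\fb(x):=\max(0,f_1(x),\dots,f_n(x),|h_1(x)|,\dots,|h_p(x)|),\qquad
e(x):=\max(f(x)-f^*,\fb(x)).
\]
A query at $x$ returns $f(x)$, $\fb(x)$, and subgradients $g(x)\in\partial f(x)$ and
$\gb(x)\in\partial\fb(x)$. The starting point is $x_0$.

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}
\item The functions $f$, $f_i$, $h_i$ are real-valued and continuous on $\HH$, with $f$ and the
$f_i$ convex and the $h_i$ affine.
\item Problem \eqref{prob} has a solution $x^*$. We write $R:=\norm{x_0-x^*}$ and $D:=R+1$.
\item The number $L:=\sup\{e(x)/\norm{x-x^*}:0<\norm{x-x^*}\le\sqrt D\}$ is finite.
\end{enumerate}
\end{assumption}

In $\RR^d$, continuity and the third item follow from convexity. Since $\sqrt D\le R+1$, we have
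$L\le L'$. We say that \eqref{prob} \emph{has a multiplier} $\lambda^*\ge0$ if
\begin{equation}\label{multiplier}
f(x)+\lambda^*\fb(x)\ge f^*\qquad\text{for all }x\in\HH.
\end{equation}
The assumptions of \cite{metel} imply \eqref{multiplier}. Our main theorem does not use it.

We write $\unit(y):=y/\norm y$ with $\unit(0):=0$, and $t_+:=\max(t,0)$. The orthogonal projection
onto a subspace $E$ is $P_E$, and $aa^T$ is the operator $w\mapsto\ip awa$. Function values will be
bounded through the following standard fact \cite[Section 3.2.2]{nesterovintro}.

\begin{property}\label{margin}
Let $\phi$ be convex, $G\in\partial\phi(z)$, $q=\unit(G)$ and $\rho\ge0$. If
$\ip q{z-x^*}\le\rho$, then $\phi(z)\le\phi(x^*+\rho q)$.
\end{property}

\begin{proof}
We have $\phi(x^*+\rho q)-\phi(z)\ge\ip G{x^*+\rho q-z}=\norm G(\rho-\ip q{z-x^*})\ge0$.
\end{proof}

\section{Dilated dual method}

A step along $-g(z)$ from a slightly infeasible point with $f(z)<f^*$ can lead away from $x^*$, and
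the method cannot tell when this has happened. The final point of one stage is therefore not a safe
starting point for the next. We keep only a \emph{direction} $v_j$ from each stage. Later stages
search the span of these directions at a small additive cost, so a misleading direction does little
harm, while a useful one brings the span closer to $x^*-x_0$.

One stage is given as Algorithm \ref{stage}. It is dual averaging in $\RR\times\HH$ with space
dilation. The update is a damped form of the second-order perceptron \cite{cesa}, and is related to
the methods of \cite{shor,rodomanov}. Lifting to a cone in order to remove a step size also appears
in \cite{conic}. To these we add the operator $T$, which stretches the directions found so far. The
rule $q(\cdot)$ is any map with $\norm{q(z)}\le1$ that can be evaluated with one query, and it may
change from stage to stage.

\begin{algorithm}[ht]
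\caption{Stage $j$ of the dilated dual method}\label{stage}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$; $E=\operatorname{span}(v_1,\dots,v_{j-1})$; a rule $q(\cdot)$
\STATE $N=2^j$; $\Gamma=7j^2$; $\mu=N/\Gamma$; $T(t,y):=(Nt,\;NP_Ey+P_{E^\perp}y)$
\STATE $s_0=0\in\RR\times\HH$; $A_0=\mu I$
\FOR{$k=0,1,\dots$}
\STATE $\xi_k=A_k^{-1}s_k$; $(t_k,y_k)=T\xi_k$
\STATE {\bfseries if} $\sum_{i<k}\alpha_i\ge N$ {\bfseries then return} $v_j=\unit(P_{E^\perp}y_k)$
\IF{$\norm{y_k}<Nt_k$}
\STATE Query $z_k=x_0+y_k/t_k$; $q_k=q(z_k)$; $b_k=\ip{q_k}{z_k-x_0}$
\ELSE
\STATE $q_k=\unit(y_k)$; $b_k=N$
\ENDIF
\STATE $a_k=T(b_k,-q_k)$; $\alpha_k=\max(1,16\Gamma\ip{a_k}{A_k^{-1}a_k})^{-1/2}$
\STATE $s_{k+1}=s_k+\alpha_ka_k$; $A_{k+1}=A_k+\alpha_k^2a_ka_k^T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Within a stage let $C_k:=\sum_{i<k}\alpha_i^2a_ia_i^T$, so that $A_k=\mu I+C_k$, and let
$l_k:=\alpha_k^2\ip{a_k}{A_k^{-1}a_k}$. By the choice of $\alpha_k$,
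\begin{equation}\label{lev}
l_k\le\frac1{16\Gamma},\qquad\text{with equality if }\alpha_k<1.
\end{equation}
We first bound the length of a stage.

\begin{property}\label{length}
Stage $j$ ends after at most $2^j+3136j^4$ iterations, and $\sum_kl_k\le4\Gamma$.
\end{property}

\begin{proof}
Suppose that iterations $0,\dots,M-1$ have been carried out. The stopping rule gives
$\sum_{k<M}\alpha_k^2\le\sum_{k<M}\alpha_k\le2N$. Since $|b_k|\le N$ and $\norm{q_k}\le1$, the
component of $a_k$ in $\RR\times E$ has squared norm at most $N^2(N^2+1)\le2N^4$, and its other
component has norm at most $1$.

Work in the finite-dimensional space spanned by $\RR\times E$ and $a_0,\dots,a_{M-1}$, with an
orthonormal basis which extends one of $\RR\times E$. At most $j$ diagonal entries of $C_M/\mu$
belong to $\RR\times E$, and each is at most $4N^5/\mu=4\Gamma N^4$. The other diagonal entries sum
to at most $2N/\mu=2\Gamma$. From $\det A_{k+1}=(1+l_k)\det A_k$ and Hadamard's inequality,
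\begin{equation}\label{logdet}
\sum_{k<M}\ln(1+l_k)=\ln\det(I+C_M/\mu)\le j\ln(1+28j^216^j)+2\Gamma\le3\Gamma,
\end{equation}
where the last step uses $\ln29+2\ln j+j\ln16\le7j$. By \eqref{lev},
$\ln(1+l_k)\ge l_k/(1+l_k)\ge\frac34l_k$, so $\sum_{k<M}l_k\le4\Gamma$. Using \eqref{lev} again, at
most $64\Gamma^2=3136j^4$ iterations have $\alpha_k<1$. At most $N$ have $\alpha_k=1$.
\end{proof}

The next property is the key to the analysis. It bounds the accuracy of stage $j$ by one coordinate
of $x^*-x_0$ in the orthogonal system $v_1,v_2,\dots$, whatever rules are used. Its proof builds an
accuracy certificate in the sense of \cite{onn}. Let $j_0$ be the least integer with
$2^{j_0}\ge16D$, and define
\[
\delta_j:=4\big(|\ip{v_j}{x^*-x_0}|+2^{-j}D\big),\qquad\rho_j:=2^{-j/2}\delta_j.
\]

\begin{property}\label{bessel}
For any sequence of rules, $\sum_{j\ge j_0}\delta_j^2\le16D^2$. Moreover, every stage $j\ge j_0$
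queries a point $z$ with
\[
\ip{q(z)}{z-x^*}\le\rho_j\le\sqrt D.
\]
\end{property}

\begin{proof}
The non-zero $v_j$ are orthonormal, so $\sum_j\ip{v_j}{x^*-x_0}^2\le R^2$ by Bessel's inequality.
Also $\sum_{j\ge j_0}4^{-j}D^2\le1$. The triangle inequality in $\ell_2$ gives the first claim. In
particular $\rho_j\le4D/\sqrt{16D}=\sqrt D$ for $j\ge j_0$.

Fix $j\ge j_0$, let $M$ be the number of iterations of the stage, and write $\xi:=\xi_M$. As $T$ is
self-adjoint, $\ip{a_k}{\xi_k}=b_kt_k-\ip{q_k}{y_k}$. This equals $0$ if iteration $k$ makes a
query, and equals $Nt_k-\norm{y_k}\le0$ otherwise. Let $\Phi_k:=\ip{s_k}{A_k^{-1}s_k}$. Since
$A_{k+1}\succeq A_k$,
\[
\Phi_{k+1}\le\ip{s_{k+1}}{A_k^{-1}s_{k+1}}=\Phi_k+2\alpha_k\ip{a_k}{\xi_k}+l_k\le\Phi_k+l_k.
\]
Property \ref{length} now gives $\ip\xi{A_M\xi}=\Phi_M\le4\Gamma$, and since $A_M\succeq\mu I$,
\begin{equation}\label{xi}
\norm{\mu\xi}\le\sqrt{4\Gamma\mu}=2\sqrt N.
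\end{equation}

Define the weights $\beta_k:=\alpha_k(1-\alpha_k\ip{a_k}\xi)$. By the Cauchy--Schwarz inequality,
$A_M\succeq A_k$ and \eqref{lev},
\[
\alpha_k^2\ip{a_k}\xi^2\le\alpha_k^2\ip{a_k}{A_M^{-1}a_k}\ip\xi{A_M\xi}\le4\Gamma l_k\le\tfrac14.
\]
Hence $\beta_k\ge\alpha_k/2>0$ and $\sum_{k<M}\beta_k\ge N/2$. These weights satisfy
\begin{equation}\label{cert}
\sum_{k<M}\beta_ka_k=s_M-C_M\xi=(A_M-C_M)\xi=\mu\xi.
\end{equation}

Let $\zeta:=T^{-1}(1,x^*-x_0)$. Its component in $\RR\times E$ has norm at most $D/N$, and its
other component is $P_{E^\perp}(x^*-x_0)$. The component of $\xi$ outside $\RR\times E$ is
$P_{E^\perp}y_M$, which is a multiple of $v_j$. From \eqref{xi} and \eqref{cert},
\[
\sum_{k<M}\beta_k\ip{a_k}\zeta=\ip{\mu\xi}\zeta
\le2\sqrt N\big(|\ip{v_j}{x^*-x_0}|+D/N\big)=\frac N2\rho_j.
\]
So $\ip{a_k}\zeta\le\rho_j$ for some $k$. Now $\ip{a_k}\zeta=b_k-\ip{q_k}{x^*-x_0}$. If iteration
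$k$ made no query, this would be at least $N-R>\sqrt D\ge\rho_j$. It therefore made a query, and
$\ip{a_k}\zeta=\ip{q(z_k)}{z_k-x^*}$.
\end{proof}

To solve \eqref{prob} we combine Algorithm \ref{stage} with the switching rule of
\cite{polyak1967}.

\begin{algorithm}[ht]
\caption{Dilated dual method with switching}\label{switch}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\HH$; any $\gamma>0$
\FOR{$j=1,2,\dots$}
\STATE $\tau_j=\gamma2^{-j/2}$
\STATE Run stage $j$ with $q(z)=\unit(\gb(z))$ if $\fb(z)>\tau_j$, and $q(z)=\unit(g(z))$ otherwise
\STATE Let $\hat x_j$ minimize $f$ over the queries of the stage with $\fb\le\tau_j$
($\hat x_j=x_0$ if there are none)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let Assumptions \ref{assump} hold and run Algorithm \ref{switch}. There is a set $J$ which consists
of all but at most $16L^2D^2/\gamma^2$ of the integers $j\ge j_0$, such that
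\[
f(\hat x_j)-f^*\le\gamma2^{-j/2}\quad\text{and}\quad\fb(\hat x_j)\le\gamma2^{-j/2}
\qquad\text{for all }j\in J,
\]
and
\[
\sum_{j\in J}2^j\big(f(\hat x_j)-f^*\big)_+^2\le16L^2D^2.
\]
\end{theorem}

\begin{proof}
Let $J:=\{j\ge j_0:L\delta_j\le\gamma\}$. By Property \ref{bessel}, at most $16L^2D^2/\gamma^2$
integers $j\ge j_0$ lie outside $J$. Take $j\in J$, let $z$ be the query given by Property
\ref{bessel}, and put $u:=x^*+\rho_jq(z)$. Since $\rho_j\le\sqrt D$, we have
$e(u)\le L\rho_j\le\tau_j$.

If $\fb(z)>\tau_j$, then $q(z)=\unit(\gb(z))$, and Property \ref{margin} gives the contradiction
$\fb(z)\le\fb(u)\le\tau_j$. So $\fb(z)\le\tau_j$ and $q(z)=\unit(g(z))$. Thus $z$ is one of the
candidates for $\hat x_j$. It follows that $\fb(\hat x_j)\le\tau_j$ and, by Property \ref{margin},
\[
f(\hat x_j)-f^*\le f(z)-f^*\le f(u)-f^*\le L\delta_j2^{-j/2}\le\tau_j.
\]
The bound on the sum follows from $\sum_{j\ge j_0}\delta_j^2\le16D^2$.
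\end{proof}

The proof shows that no stage $j\ge j_0$ is exceptional if $\gamma\ge4LD$. To state the result in
terms of iterations, let $j(K)$ be the last stage completed within the first $K$ iterations, and
let $\bar x_K:=\hat x_{j(K)}$, with $\hat x_0:=x_0$. Each iteration makes at most one query.

\begin{corollary}\label{cor}
There is an absolute constant $c$ such that $e(\bar x_K)\le c\gamma/\sqrt K$ whenever $j(K)\in J$.
On every problem satisfying Assumptions \ref{assump},
\[
\lim_{K\to\infty}\sqrt K\big(f(\bar x_K)-f^*\big)_+=0\qquad\text{and}\qquad
\limsup_{K\to\infty}\sqrt K\,\fb(\bar x_K)\le2\gamma.
\]
\end{corollary}

\begin{proof}
For $j=j(K)$, Property \ref{length} gives
\begin{equation}\label{count}
K<\sum_{i=1}^{j+1}(2^i+3136i^4)=(4+o(1))2^j,
\end{equation}
where the $o(1)$ term depends on $j$ alone. This proves the first claim. The others follow because
$J$ contains all large $j$ and the terms of a convergent series tend to zero.
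\end{proof}

For a direct comparison with \eqref{old} we now assume a multiplier. Algorithm \ref{penalty} uses
the same stages with an exact penalty, whose coefficient is doubled when the observed violations
become too large.

\begin{algorithm}[ht]
\caption{Dilated dual method with a penalty}\label{penalty}
\begin{algorithmic}
\STATE {\bfseries Input:} $\hat x_0=x_0\in\HH$; any $\gamma>0$; $\lambda=1$; $Q=0$
\FOR{$j=1,2,\dots$}
\STATE Run stage $j$ with $q(z)=\unit(g(z)+\lambda\gb(z))$
\STATE Let $u_j$ minimize $f+\lambda\fb$ over the queries of the stage ($u_j=x_0$ if there are none)
\IF{$Q+2^j\fb(u_j)^2\le\gamma^2\lambda^2$}
\STATE Accept: $\hat x_j=u_j$; $Q\leftarrow Q+2^j\fb(u_j)^2$
\ELSE
\STATE Reject: $\hat x_j=\hat x_{j-1}$; $\lambda\leftarrow2\lambda$; $Q\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{mult}
Let Assumptions \ref{assump} and \eqref{multiplier} hold. Put
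$\Lambda:=\max(16D,4\lambda^*,32LD/\gamma)$ and $j_1:=j_0+\lfloor\log_2\Lambda\rfloor$. Then
Algorithm \ref{penalty} satisfies
\[
\sum_{j\ge j_1}2^je(\hat x_j)^2\le4\Lambda^2(32L^2D^2+\gamma^2).
\]
\end{theorem}

\begin{proof}
Consider a stage $j\ge j_0$ run with coefficient $\lambda\ge1$. Properties \ref{margin} and
\ref{bessel}, with $\phi=f+\lambda\fb$, give
\begin{equation}\label{pen}
f(u_j)+\lambda\fb(u_j)-f^*\le(1+\lambda)L\rho_j\le2\lambda L\delta_j2^{-j/2}.
\end{equation}
If $\lambda\ge2\lambda^*$, the left side is at least $\lambda\fb(u_j)/2$ by \eqref{multiplier}, and
so $2^j\fb(u_j)^2\le16L^2\delta_j^2$.

The coefficient in a stage $j<j_0$ is at most $2^{j_0-2}<8D$. Hence a value
$\lambda\ge\Lambda/2$ is used only in stages $j\ge j_0$. For such a value the tested quantity never
exceeds $256L^2D^2\le\gamma^2\lambda^2$, so it is never doubled. Thus $\lambda\le\Lambda$
throughout, and there are at most $\lfloor\log_2\Lambda\rfloor$ rejections. Each $\hat x_j$ with
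$j\ge j_1$ therefore equals $u_i$ for some accepted stage $i\ge j_0$.

Let such a stage $i$ have coefficient $\lambda$ and be followed by $r$ consecutive rejections. Then
$2^r\le\Lambda/\lambda$. By \eqref{pen}, the terms $j=i,\dots,i+r$ contribute at most
\[
2^{i+r+1}e(u_i)^2\le\frac{2\Lambda}\lambda\big(4\lambda^2L^2\delta_i^2+2^i\fb(u_i)^2\big).
\]
Summed over $i$, the first terms give at most $128\Lambda^2L^2D^2$. By the acceptance test, the
second terms with a common value of $\lambda$ give at most $2\Lambda\gamma^2\lambda$. The distinct
values of $\lambda$ sum to at most $2\Lambda$, which completes the proof.
\end{proof}

By \eqref{count}, Algorithm \ref{penalty} has $e(\bar x_K)=o(1/\sqrt K)$, and
$e(\bar x_K)=O(\Lambda(LD+\gamma)/\sqrt K)$ for every $K$ with $j(K)\ge j_1$. For fixed $L$ and
$\gamma$ this constant is of order $D(D+\lambda^*)$, against $(D+\lambda^*)^3$ in \eqref{old}. Its
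dependence on $L$ is linear if $\gamma$ is of the order of $L$, but quadratic if $\gamma$ is fixed.

Algorithm \ref{stage} as written stores the operator $A_k$. This can be avoided with the frequent
directions sketch \cite{ghashami,luo}. Let $r:=j+2j\Gamma$, $S_0:=0$ and $\Delta_0:=0$. Let
$\sigma_k$ be the $r$th largest eigenvalue of $S_k+\alpha_k^2a_ka_k^T$, taken to be zero if the
rank is below $r$. Obtain $S_{k+1}$ by subtracting $\sigma_k$ from the $r$ largest eigenvalues of
this operator, and set $\Delta_{k+1}:=\Delta_k+\sigma_k$. Every $S_k$ has rank below $r$, so only
$O(\log^3K)$ vectors are stored.

\begin{property}\label{sketch}
If Algorithm \ref{stage} uses $A_k:=(\mu+\Delta_k)I+S_k$, then Theorems \ref{main} and \ref{mult}
and Corollary \ref{cor} hold with $D$ redefined as $2(R+1)$.
\end{property}

\begin{proof}
Each subtraction removes a positive semidefinite operator of norm $\sigma_k$ and trace $r\sigma_k$.
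Hence $A_{k+1}\succeq A_k+\alpha_k^2a_ka_k^T$, and so $A_k\succeq\mu I+C_k$. The equality in
\eqref{logdet} becomes ``$\le$'', and everything up to \eqref{cert} is otherwise unchanged.

We also have $0\preceq C_M-S_M\preceq\Delta_MI$. Splitting the trace between $\RR\times E$ and its
complement gives $r\Delta_M=\tr(C_M-S_M)\le j\Delta_M+2N$, so $\Delta_M\le\mu/j$. The vector
$(A_M-C_M)\xi$ in \eqref{cert} therefore differs from $\mu\xi$ by at most $2\sqrt N/j$ in norm.
Since $\norm\zeta\le R+1$, the argument goes through after $4(R+1)/j$ is added to the original
$\delta_j$. As $j_0\ge4$, the new sequence $(\delta_j)_{j\ge j_0}$ has $\ell_2$ norm at most
$8(R+1)$. This is Property \ref{bessel} for the new $D$, and the later proofs use only Properties
\ref{margin}--\ref{bessel}.
\end{proof}

\section{Lower bounds}

In this section $\HH=\RR\times\ell_2$ and $x_0=0$. A deterministic method makes one query in each
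iteration $K$ and then outputs a point $\bar x_K=(\bar t_K,\bar y_K)$. Both are arbitrary functions
of the answers received so far. A problem includes the choice of the subgradients returned.

\begin{theorem}\label{lower}
Fix a deterministic method. In each statement below, the problems satisfy Assumptions \ref{assump}
and have $\sqrt2$-Lipschitz $f$ and $\fb$.
\begin{enumerate}
\item For every non-increasing square-summable sequence $\varepsilon_K\ge0$, there is a problem
with $R^2\le2\sum_K\varepsilon_K^2$ on which $f(\bar x_K)-f^*\ge\varepsilon_K$ for all $K$.
\item For every $c>0$ and $K\ge c^2$, either $\fb(\bar x_K)\ge c/(2\sqrt K)$ on a problem with
$R=0$, or $f(\bar x_K)-f^*>1/2$ on a problem with $R^2\le1+2c^2$.
\item Either $\liminf_K\sqrt K\,\fb(\bar x_K)>0$ on a problem which has a multiplier, or
$\limsup_K\sqrt K(f(\bar x_K)-f^*)=\infty$ on some problem.
\end{enumerate}
\end{theorem}

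\begin{proof}
We use the resisting oracle of \cite{nemirovski}, with offsets which depend on the extra coordinate
$t$. Let $\phi_1\ge\phi_2\ge\dots\ge0$ be convex $1$-Lipschitz functions on $\RR$, where
$\phi_{k+1}$ may be chosen after seeing $\bar x_k$. Define
\[
\varphi(t,y):=\sup_{k\ge1}\{\ip{w_k}y+\phi_k(t)\}.
\]
Here $w_k$ is a unit vector orthogonal to $w_1,\dots,w_{k-1}$ and to the $y$-parts of the first $k$
queries and the first $k-1$ outputs. At the $k$th query, a term with index $m>k$ equals
$\phi_m(t)$, which is at most the $k$th term $\phi_k(t)$. So that query can be answered correctly
from the first $k$ terms, and the construction is consistent.

The function $\varphi$ is convex and $\sqrt2$-Lipschitz. Since $w_{K+1}\perp\bar y_K$ and
$\ip{w_k}y\to0$ for every $y$,
\begin{equation}\label{hard}
\varphi(\bar x_K)\ge\phi_{K+1}(\bar t_K),\qquad\varphi(t,y)\ge\lim_k\phi_k(t)\ge0.
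\end{equation}
Let $V(t):=\sum_k\phi_k(t)^2$. If $\varphi(t,y)=0$, then $V(t)\le\norm y^2$ by Bessel's inequality.
Conversely, if $V(t)<\infty$, then $y=-\sum_k\phi_k(t)w_k$ has $\varphi(t,y)=0$ and
$\norm y^2=V(t)$.

\emph{Statement 1.} Take $f=\varphi$ with no constraints, $\phi_1\equiv\varepsilon_1$ and
$\phi_{k+1}\equiv\varepsilon_k$. Then $f^*=0$ is attained at a point of squared norm
$V(0)\le2\sum_K\varepsilon_K^2$, and \eqref{hard} gives the claim.

For the other statements we minimize $f(t,y)=-t$ subject to $\varphi\le0$. Then $\fb=\varphi$, and
a value of $t$ occurs in a feasible point exactly when $V(t)<\infty$.

\emph{Statement 2.} Let $\kappa:=c/\sqrt K\le1$ and $\phi_k(t):=\kappa t_+$ for $k\le K+1$. If
$\bar t_K\ge1/2$, use the same function for all later $k$. Then $x^*=0$, and \eqref{hard} gives
$\fb(\bar x_K)\ge\kappa/2$. Otherwise take $\phi_k(t):=\kappa(t-1)_+$ for $k>K+1$. Then $f^*=-1$,
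so $f(\bar x_K)-f^*>1/2$, and $R^2=1+(K+1)\kappa^2\le1+2c^2$.

\emph{Statement 3.} We choose the $\phi_k$ in blocks $m=1,2,\dots$, starting from $K_0=0$ and
$\theta_1=0$. Block $m$ begins at index $K_{m-1}+1$ and uses $\phi_k(t):=4^{-m}(t-\theta_m)_+$. It
ends at the first $K\ge16K_{m-1}+16^m$ for which
\[
\bar t_K<\theta_m+2^m/\sqrt K.
\]
We then set $K_m:=K$ and $\theta_{m+1}:=\theta_m+2^{m+1}/\sqrt{K_m}$.

Each increment of $\theta_m$ is at most half of the previous one. So $t^*:=\sup_m\theta_m$ is
finite, and $t^*-\theta_m\le2^{m+2}/\sqrt{K_m}$ if block $m$ ends. Such a block contributes at most
$16\cdot4^{-m}$ to $V(t^*)$, and at least $(t-t^*)^2$ to $V(t)$ for $t>t^*$. A block which never
ends contributes $0$ and $\infty$, respectively. In all cases $V(t^*)<\infty$ and $V(t)=\infty$ for
$t>t^*$, so $f^*=-t^*$ and it is attained.

Suppose that block $m$ never ends. Then \eqref{hard} gives $\fb(\bar x_K)\ge2^{-m}/\sqrt K$ for all
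large $K$. It also gives $\varphi(t,y)\ge4^{-m}(t-t^*)_+$, so $4^m$ is a multiplier. If instead
every block ends, then $f(\bar x_{K_m})-f^*\ge\theta_{m+1}-\bar t_{K_m}>2^m/\sqrt{K_m}$ for all $m$.
\end{proof}

Statement 1 is a variant of the classical lower bound; see also \cite{hinder}. It shows that the
square-summability in Theorems \ref{main} and \ref{mult} cannot be strengthened. Taking
$\varepsilon_K=2\gamma/\sqrt K$ for $K\le\exp(R_0^2/(8\gamma^2)-1)$, and zero afterwards, it gives
a problem with $R\le R_0$ on which the error exceeds $\gamma/\sqrt K$ during order
$R_0^2/\gamma^2$ doublings of $K$. The number of exceptional stages in Theorem \ref{main} therefore
has the optimal order.

Statement 2 shows that the multiplier cannot simply be deleted from \eqref{old}. Suppose that a
method had $e(\bar x_K)\le\psi(R)/\sqrt K$ for all $K\ge\psi(R)$ on $\sqrt2$-Lipschitz problems,
for some non-decreasing $\psi$. Taking $c>2\psi(0)$ and $K$ large gives a contradiction. So a
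multiplier-free guarantee at this rate must allow exceptions at arbitrarily late times.

Statement 3 shows that no method with objective rate $O(1/\sqrt K)$ on all solvable problems can
have violation $o(1/\sqrt K)$ on all of them. The constant $2\gamma$ in Corollary \ref{cor} can thus
be made as small as desired, but not zero. It also shows that no single method has the guarantees
of both Algorithm \ref{switch} and Algorithm \ref{penalty}.

\section{Conclusion}

The rate $O(1/\sqrt K)$ for general convex programs can be reached without problem data and without
any duality assumption. The excess objective value is then $o(1/\sqrt K)$, and the asymptotic
constant in the violation is up to the user. What a multiplier adds, for deterministic methods, is a
bound without exceptional stages and a violation of $o(1/\sqrt K)$. Our iterations cost more than
those of weighted dual averaging by a polylogarithmic factor, and the term $3136j^4$ in the length
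of a stage dominates until $K$ is very large. We have not tried to optimize either.

\end{document}
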